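# Almost Sure Convergence Rates of Contractive Stochastic Approximation via a Single Moment Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast a single trajectory of stochastic approximation converges under Markovian noise is a basic question in reinforcement learning. Liu, Xie, and Zhang (2026) obtained such rates when the expected update contracts in an arbitrary norm. Their proof uses a Poisson-corrected Moreau envelope and the Robbins–Siegmund theorem. We give a short, self-contained proof of their theorem that uses neither an envelope nor a martingale convergence theorem.

The proof also yields more. For the learning rate $\alpha/(n+1)^\eta$ with any $\eta\in(0,1)$, the squared error is almost surely $o(n^{-\zeta})$ for all $\zeta<\eta$, in place of $\zeta<2\eta-1$. For $\eta=1$ we recover their full range $\zeta<\min\{1,2(1-\kappa)\alpha\}$, with $\kappa$ the contraction factor. The idea is to follow one $L^p$ norm of the error. A single large exponent $p$ both accommodates the arbitrary norm and turns a moment bound into an almost sure rate.

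## 1 Introduction

Stochastic approximation (SA), which goes back to Robbins and Monro (1951), seeks the root of an averaged vector field through the updates
$$
\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).
$$
In reinforcement learning (RL), both $Q$-learning and temporal difference (TD) learning take this form. An agent typically experiences one trajectory, so one would like a convergence rate that is valid along almost every trajectory.

The classical theory (Benveniste et al., 1990; Kushner and Yin, 2003) proves almost sure convergence in great generality. Rates suitable for RL must cope with two features:

- (i) the samples $\{Y_n\}$ come from a Markov chain;
- (ii) the averaged map may be nonlinear, and the norm in which it contracts may be nonsmooth.

Qian et al. (2024) obtained rates under (i) and (ii) by studying the iterates along a subsequence of times. Liu, Xie, and Zhang (2026) improved these rates by constructing an almost supermartingale from a Moreau envelope and a solution of the Poisson equation. Their Theorem 1 is the subject of this paper. Table 1 lists the closest analyses. Our contribution is **a short and elementary proof of that theorem, under the same assumptions and with a stronger conclusion.**

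| | Noise | Learning rate | Main tools |
|---|---|---|---|
| Lauand and Meyn (2024) | Markov, with condition (DV3) | $0<\eta<1$ | ODE at infinity, moments of all orders |
| Liu et al. (2026) | Markov, Assumption 2.4 | $1/2<\eta\le1$, any $\alpha$ | Corrected Moreau envelope, Robbins–Siegmund |
| Agrawal et al. (2026) | Finite-state Markov, plus martingale differences | $0<\eta\le1$, restricted constants | Moreau envelope, exponential moments, projected iterates |
| Chandak (2026) | Martingale differences | $\eta=1$, large $\alpha$ | Averaged noise, auxiliary iterates, induction on good events |
| **This paper** | Markov, Assumption 2.4 | $0<\eta\le1$, any $\alpha$ | One scalar recursion for an $L^p$ norm |

*Table 1: Analyses of nonlinear SA with learning rates asymptotic to $\alpha n^{-\eta}$.*

For (i), we add the Poisson correction to the iterate, so no Lyapunov function needs correcting. For (ii), we measure the corrected iterate by the $L^p$ norm of its inner product with a random dual vector. Each device is known, and we give its source where it appears. Together they reduce the theorem to one deterministic inequality.

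## 2 Main Results

The setting is that of Liu et al. (2026). Let $\{Y_n\}_{n\ge0}$ be a Markov chain with kernel $P$ on a measurable space $\mathsf Y$, and let $F:\mathbb R^d\times\mathsf Y\to\mathbb R^d$ be measurable. Starting from a deterministic $\theta_0$, define
$$
\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).\tag{SA}
$$
Write $\mathcal F_n\doteq\sigma(Y_0,\dots,Y_n)$ and $\mathbb E_n\doteq\mathbb E[\,\cdot\mid\mathcal F_n]$. Note that $\theta_{n+1}$ is $\mathcal F_n$-measurable.

**Assumption 2.1.** Exactly one probability measure $\pi$ is invariant for $P$.

Put $f(\theta)\doteq\int F(\theta,y)\,\pi(dy)$ and $T(\theta)\doteq\theta+f(\theta)$.

**Assumption 2.2.** For some norm $\|\cdot\|$ on $\mathbb R^d$ and some $\kappa\in(0,1)$,
$$
\|T(\theta)-T(\theta')\|\le\kappa\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.
$$

Let $\theta_*$ be the fixed point of $T$. The next two assumptions concern regularity. Nothing is lost by using the same constant $L<\infty$ in both.

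**Assumption 2.3.** For all $\theta,\theta',y$,
$$
\|F(\theta,y)-F(\theta',y)\|\le L\|\theta-\theta'\|,\qquad\|F(\theta_*,y)\|\le L.
$$

**Assumption 2.4.** Some measurable map $(\theta,y)\mapsto H_\theta(y)\in\mathbb R^d$ satisfies, for all $\theta,\theta',y$,
$$
H_\theta(y)-(PH_\theta)(y)=F(\theta,y)-f(\theta),\tag{1}
$$
$$
\|H_\theta(y)-H_{\theta'}(y)\|\le L\|\theta-\theta'\|,\qquad\|H_{\theta_*}(y)\|\le L,
$$
where $(PH_\theta)(y)\doteq\int H_\theta(y')\,P(y,dy')$.

Our last assumption is weaker than that of Liu et al. (2026), who require $\eta>1/2$.

**Assumption 2.5.** The learning rate is $\alpha_n=\alpha(n+1)^{-\eta}$ with $\alpha>0$ and $0<\eta\le1$.

**Theorem 1.** *Under Assumptions 2.1–2.5, set*
$$
\zeta_*\doteq\begin{cases}\eta,&0<\eta<1,\\ \min\{1,\,2(1-\kappa)\alpha\},&\eta=1.\end{cases}
$$
*Then, for every $\zeta\in(0,\zeta_*)$,*
$$
\lim_{n\to\infty}(n+1)^\zeta\|\theta_n-\theta_*\|^2=0\quad\text{a.s.}
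$$

The proof is in Appendix B.3. Since $2\eta-1<\eta$ for $\eta<1$, this statement contains Theorem 1 of Liu et al. (2026).

## 3 The Moment Recursion and Proof of Theorem 1

After a translation we may assume $\theta_*=0$. Then
$$
\|T(\theta)\|\le\kappa\|\theta\|,\qquad\max\{\|F(\theta,y)\|,\|H_\theta(y)\|\}\le L(1+\|\theta\|).\tag{2}
$$
In particular,
$$
1+\|\theta_{n+1}\|\le(1+L\alpha)(1+\|\theta_n\|),\tag{3}
$$
so each $\theta_n$ is a bounded random vector and all moments below are finite.

The letter $C$ denotes a deterministic constant that may change from line to line. It may depend on the exponent $p$ introduced next, but never on $n$. "For large $n$" means for all $n$ beyond a deterministic index.

### 3.1 Background on $L^p$ Norms

Let $v$ be independent of the chain and uniformly distributed on the dual unit ball
$$
B^*\doteq\{z\in\mathbb R^d:\langle z,x\rangle\le\|x\|\text{ for all }x\}.
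$$
For an even integer $p\ge2$ and a bounded random vector $X$ determined by the chain, define
$$
|X|_p\doteq\big(\mathbb E[\langle v,X\rangle^p]\big)^{1/p}.
$$
This is the ordinary $L^p$ norm of the scalar $\langle v,X\rangle$, so it obeys the triangle inequality.

We need two more facts, neither of them new. The first is a form of the approximation of norms by polynomials (Barvinok, 2003; Ahmadi et al., 2019).

**Lemma 1.** *There are constants $c_p\in(0,1]$, with $c_p\to1$ as $p\to\infty$, such that for every $X$ as above,*
$$
c_p\,(\mathbb E\|X\|^p)^{1/p}\le|X|_p\le(\mathbb E\|X\|^p)^{1/p}.
$$

The second is the $L^p$ version of the bias–variance decomposition (Rio, 2009).

**Lemma 2.** *For every $X$ as above and every $n$,*
$$
|X|_p^2\le|\mathbb E_nX|_p^2+(p-1)\,|X-\mathbb E_nX|_p^2.
$$

Appendix A proves both in a few lines.

### 3.2 Limitations of Prior Drift-Based Analyses

Chen et al. (2020) handle an arbitrary norm by passing to a Moreau envelope $M$ of its square. For Markovian noise, Liu et al. (2026) use the drift
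$$
M(\theta_n)+\alpha_n\langle\nabla M(\theta_n),H_{\theta_n}(Y_n)\rangle+K\alpha_n^2.
$$
Their argument imports the smoothness and gradient inequalities of $M$. It then controls the one-step change of the middle term, tunes $K$ to make the drift nonnegative, and compares the drift with $M$.

The last step is a weighted form of the theorem of Robbins and Siegmund (1971). That step needs $\sum_nn^\zeta\alpha_n^2<\infty$, which causes the restriction $\zeta<2\eta-1$.

The purpose of this construction is to retain conditional expectations, because a mean-square rate alone does not give an almost sure rate. A rate for a sufficiently high moment does give one. We can therefore take full expectations at every step.

### 3.3 Poisson Shift

Following the classical perturbed-state method (Benveniste et al., 1990; Kushner and Yin, 2003), define
$$
x_n\doteq\theta_n+\alpha_nH_{\theta_n}(Y_n).
$$
The shifted iterate stays close to $\theta_n$, and its conditional mean follows the expected update up to second order in $\alpha_n$.

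**Lemma 3.** *Under Assumptions 2.1–2.5, almost surely for large $n$,*
$$
\|\theta_n-x_n\|\le C\alpha_n(1+\|x_n\|),\tag{4}
$$
$$
\|x_{n+1}-\mathbb E_nx_{n+1}\|\le C\alpha_n(1+\|x_n\|),\tag{5}
$$
$$
\|\mathbb E_nx_{n+1}-x_n-\alpha_nf(x_n)\|\le C\alpha_n^2(1+\|x_n\|).\tag{6}
$$

Appendix B.1 gives the proof. Inserting (5) and (6) into Lemma 2 produces the only recursion we need.

**Lemma 4.** *Under Assumptions 2.1–2.5, let $p$ be an even integer with $\lambda\doteq1-\kappa/c_p>0$, and put $u_n\doteq|x_n|_p$. For large $n$,*
$$
u_{n+1}^2\le(1-2\lambda\alpha_n)\,u_n^2+C\alpha_n^2(1+u_n^2).\tag{7}
$$

Appendix B.2 gives the proof.

Increasing $p$ now helps in two ways. It brings $\lambda$ arbitrarily close to $1-\kappa$, so that (7) gives $u_n^2=\mathcal O(n^{-\beta})$ for a prescribed $\beta\in(\zeta,\zeta_*)$. It also makes $\sum_n(n^\zeta u_n^2)^{p/2}$ finite, which forces almost sure convergence. Appendix B.3 carries out these two steps.

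### 3.4 Limitations of Prior Moment and Concentration Analyses

Lauand and Meyn (2024) already pass from moments of all orders to almost sure convergence. Under their hypotheses, their moment bounds imply every exponent $\zeta<\eta$. They assume $\eta<1$, an irreducible aperiodic chain satisfying (DV3), and a stable limiting ODE at infinity.

For finite-state chains, the maximal concentration bounds of Agrawal et al. (2026) also have order $n^{-\eta}$ up to logarithms, subject to conditions on the constants in the learning rate. Thus the exponent $\eta$ is known in neighboring settings. Neither result covers all of Assumptions 2.1–2.5.

Chandak (2026) gives an elementary analysis of arbitrary-norm contractions with no smoothing at all, based on the noise averaging of Bravo and Cominetti (2024). It tracks two coupled sequences and controls their growth by a further induction. Its theorems concern martingale difference noise and harmonic learning rates with $(1-\kappa)\alpha\ge2$ for the mean square, or $(1-\kappa)\alpha\ge4$ for concentration.

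Our $|\cdot|_p$ is a smoothing, but it is supplied by the high moment that we need in any case. Moreover, (7) gives stability and the rate together.

### 3.5 Side Products

The proof bounds all moments along the way.

**Corollary 1.** *Under Assumptions 2.1–2.5, let $0<\beta\le\eta$. If $\eta=1$, suppose also that $\beta<2(1-\kappa)\alpha$. Then $\mathbb E\|\theta_n-\theta_*\|^q=\mathcal O(n^{-q\beta/2})$ for every $q\ge1$.*

The range of exponents in Theorem 1 cannot be enlarged.

**Proposition 1.** *For every admissible $(\kappa,\alpha,\eta)$, some recursion satisfying Assumptions 2.1–2.5 violates the conclusion of Theorem 1 at $\zeta=\zeta_*$.*

Both statements are proved in Appendix B.4. Theorem 1 does not depend on them.

## 4 Applications

Liu et al. (2026) apply their theorem to generalized TD learning on a single trajectory. That algorithm is an affine recursion
$$
\theta_{n+1}=\theta_n+\frac{a}{(n+1)^\eta}\big(A(Y_n)\theta_n-b(Y_n)\big),\qquad a>0,\tag{8}
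$$
driven by a finite-state chain with a unique invariant law $\pi$. Let $\bar A$ and $\bar b$ be the $\pi$-averages of $A$ and $b$. As they do, assume that $\bar A$ is Hurwitz.

The assumptions are verified in the standard way. Let $G\succ0$ solve $\bar A^\top G+G\bar A=-I$, and set $\|x\|^2\doteq x^\top Gx$. Then
$$
\|(I+\tau\bar A)x\|^2=\|x\|^2-\tau\,x^\top x+\tau^2\|\bar Ax\|^2.
$$
So for a small $\tau>0$, the matrix $I+\tau\bar A$ contracts with some factor $\kappa\in(0,1)$.

Take $F(\theta,y)=\tau(A(y)\theta-b(y))$ and $\alpha=a/\tau$. Assumptions 2.1–2.3 then hold. Since the chain is finite and $\pi$ is unique, $I-P$ has a linear right inverse on the functions of $\pi$-mean zero. Applying it to $F(\theta,\cdot)-f(\theta)$ gives an $H_\theta$ that is affine in $\theta$, so Assumption 2.4 holds. Theorem 1 now yields the following.

**Theorem 2.** *In this setting, the iterates of (8) satisfy $(n+1)^\zeta\|\theta_n-\bar A^{-1}\bar b\|^2\to0$ almost surely. This holds for all $\zeta<\eta$ when $0<\eta<1$, and for all $\zeta<\min\{1,2(1-\kappa)a/\tau\}$ when $\eta=1$.*

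## 5 Related Work

**Moment methods.** Solving recursions such as (7) goes back to Chung (1954). Lemma 2 expresses the uniform smoothness of $L^p$. Huang et al. (2022) iterate its matrix analogue to bound random matrix products, with a high Schatten norm standing in for the operator norm. Durmus et al. (2021) apply that method to linear SA. Our use of $|\cdot|_p$ is a counterpart for nonlinear maps and arbitrary norms.

**Poisson equation.** The decomposition of Markovian noise through (1) is due to Métivier and Priouret (1984). Li et al. (2023) give a recent use of a shifted iterate in nonlinear SA. The middle term in the drift of Liu et al. (2026) is the first-order Taylor term of $M(x_n)$ around $\theta_n$, so their correction and the shift exploit the same cancellation. Leaving the shift unexpanded makes nonnegativity automatic.

## 6 Conclusion

The almost sure rates of Liu et al. (2026) follow from one scalar recursion for a high moment of the Poisson-shifted iterate. The same recursion gives the optimal polynomial exponent under their assumptions. It also covers $0<\eta\le1/2$, a range their theorem leaves out. We have not tracked how the constants depend on $p$, and the argument as given yields neither iterated-logarithm rates nor exponential tail bounds.

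## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 1

For a deterministic $x\ne0$, the $L^p$ norm $|x|_p$ is positive and increases with $p$ to
$$
\operatorname{ess\,sup}|\langle v,x\rangle|=\max_{z\in B^*}|\langle z,x\rangle|=\|x\|.
$$
By Dini's theorem, the convergence is uniform on the compact sphere $\|x\|=1$. Hence $c_p\doteq\min_{\|x\|=1}|x|_p$ lies in $(0,1]$ and tends to $1$.

By homogeneity, $c_p^p\|x\|^p\le\mathbb E[\langle v,x\rangle^p]\le\|x\|^p$ for all $x$. Since $X$ is independent of $v$, integrating over the law of $X$ gives the claim. $\square$

### A.2 Proof of Lemma 2

Put $U\doteq\langle v,\mathbb E_nX\rangle$, $D\doteq\langle v,X-\mathbb E_nX\rangle$, and $g(t)\doteq\mathbb E[(U+tD)^p]$. The claim is trivial if $U=0$ almost surely, so assume $g(0)>0$.

Conditioning on $v$ and $\mathcal F_n$ gives $g'(0)=p\,\mathbb E[U^{p-1}D]=0$. As $g$ is a convex polynomial, $g\ge g(0)>0$. Thus $\varphi\doteq g^{2/p}$ is smooth and $\varphi'(0)=0$. Using $2/p\le1$ and then Hölder's inequality,
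$$
\varphi''\le\tfrac2p\,g^{2/p-1}g''=2(p-1)\,g^{2/p-1}\,\mathbb E[(U+tD)^{p-2}D^2]\le2(p-1)\,(\mathbb E[D^p])^{2/p}.
$$
Taylor's formula gives $\varphi(1)\le\varphi(0)+(p-1)(\mathbb E[D^p])^{2/p}$, which is the claim. $\square$

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Let $s_n\doteq1+\|\theta_n\|$. By (2), $\|\theta_n-x_n\|\le L\alpha_ns_n$. Once $L\alpha_n\le1/2$, this gives $s_n\le2(1+\|x_n\|)$. So (4) holds, and it suffices to prove (5) and (6) with $s_n$ in place of $1+\|x_n\|$.

Write $h_n(\theta)\doteq(PH_\theta)(Y_n)$. As an average of $H$, the map $h_n$ is $L$-Lipschitz and satisfies $\|h_n(\theta)\|\le L(1+\|\theta\|)$. Since $\theta_{n+1}$ is $\mathcal F_n$-measurable, the Markov property gives
$$
\mathbb E_nx_{n+1}=\theta_{n+1}+\alpha_{n+1}h_n(\theta_{n+1}).
$$
Therefore $\|x_{n+1}-\mathbb E_nx_{n+1}\|\le2L\alpha_{n+1}s_{n+1}$, and (5) follows from (3).

By the Poisson equation (1), the update (SA) reads $\theta_{n+1}=x_n+\alpha_nf(\theta_n)-\alpha_nh_n(\theta_n)$. Hence
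$$
\begin{aligned}
\mathbb E_nx_{n+1}-x_n-\alpha_nf(x_n)={}&\alpha_n\big[f(\theta_n)-f(x_n)\big]+\alpha_{n+1}\big[h_n(\theta_{n+1})-h_n(\theta_n)\big]\\
&+(\alpha_{n+1}-\alpha_n)\,h_n(\theta_n).
\end{aligned}
$$
The map $f=T-\mathrm{id}$ is $2$-Lipschitz, and
$$
\|\theta_{n+1}-\theta_n\|\le L\alpha_ns_n,\qquad0\le\alpha_n-\alpha_{n+1}\le\alpha(n+1)^{-\eta-1}\le\alpha_n^2/\alpha.
$$
The three terms therefore have norms at most $2L\alpha_n^2s_n$, $L^2\alpha_n^2s_n$, and $(L/\alpha)\alpha_n^2s_n$. This proves (6). $\square$

### B.2 Proof of Lemma 4

Lemma 1 gives $(\mathbb E\|x_n\|^p)^{1/p}\le u_n/c_p$. Its upper bound and (2) then give $|T(x_n)|_p\le(\kappa/c_p)u_n$. Likewise, $|Z|_p\le1+u_n/c_p$ whenever $\|Z\|\le1+\|x_n\|$.

Take $n$ large, so that $\alpha_n\le1$ and Lemma 3 applies. Since $x_n+\alpha_nf(x_n)=(1-\alpha_n)x_n+\alpha_nT(x_n)$, the bounds (6) and (5) yield
$$
|\mathbb E_nx_{n+1}|_p\le(1-\lambda\alpha_n)u_n+C\alpha_n^2(1+u_n),\qquad|x_{n+1}-\mathbb E_nx_{n+1}|_p\le C\alpha_n(1+u_n).
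$$
By Lemma 2,
$$
u_{n+1}^2\le\big[(1-\lambda\alpha_n)u_n+C\alpha_n^2(1+u_n)\big]^2+C\alpha_n^2(1+u_n)^2.
$$
After expanding, every term other than $(1-2\lambda\alpha_n)u_n^2$ is at most $C\alpha_n^2(1+u_n^2)$. $\square$

### B.3 Proof of Theorem 1

Fix $\beta\in(\zeta,\zeta_*)$. Since $c_p\to1$, we can choose an even $p$ so large that $\lambda=1-\kappa/c_p$ is positive and
$$
p(\beta-\zeta)>2,\qquad\text{and also}\quad2\lambda\alpha>\beta\quad\text{if }\eta=1.
$$
Set $\delta\doteq\lambda/2$ if $\eta<1$, and $\delta\doteq\lambda-\beta/(2\alpha)$ if $\eta=1$. In both cases $\delta>0$, and $\beta/(n+1)\le(2\lambda-2\delta)\alpha_n$ for large $n$.

Let $w_n\doteq(n+1)^\beta u_n^2$. Because $\beta\le\eta\le1$,
$$
\Big(\frac{n+2}{n+1}\Big)^\beta\le1+\frac\beta{n+1},\qquad(n+2)^\beta\alpha_n\le2\alpha.
$$
For large $n$, the term $C\alpha_n^2u_n^2$ in (7) is at most $\delta\alpha_nu_n^2$. Multiplying (7) by $(n+2)^\beta$ therefore gives, for large $n$,
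$$
w_{n+1}\le\Big(1+\frac\beta{n+1}\Big)\big(1-(2\lambda-\delta)\alpha_n\big)w_n+C\alpha_n\le(1-\delta\alpha_n)w_n+C\alpha_n\le\max\{w_n,\,C/\delta\}.
$$
So $\{w_n\}$ is bounded. By (4) and Lemma 1,
$$
(\mathbb E\|\theta_n\|^p)^{1/p}\le C(u_n+\alpha_n)\le C(n+1)^{-\beta/2}\tag{9}
$$
for large $n$, and hence for all $n$ after enlarging $C$. Consequently,
$$
\mathbb E\sum_{n\ge0}\big((n+1)^\zeta\|\theta_n\|^2\big)^{p/2}\le C\sum_{n\ge0}(n+1)^{-p(\beta-\zeta)/2}<\infty.
$$
The series on the left is thus finite almost surely, so its terms tend to zero almost surely. $\square$

### B.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The derivation of (9) used only that $0<\beta\le\eta$, that $\lambda>0$, and that $2\lambda\alpha>\beta$ when $\eta=1$. These conditions hold for all large even $p$. Take such a $p\ge q$ and apply Jensen's inequality. $\square$

*Proof of Proposition 1.* Suppose first that $\zeta_*=\eta$. Take $d=1$, $\theta_0=0$, independent uniform signs $Y_n$, and $F(\theta,y)=-(1-\kappa)\theta+y$. The assumptions hold with $H_\theta(y)=y$. The variances $\sigma_n^2\doteq\mathbb E\theta_n^2$ are positive for $n\ge1$ and satisfy
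$$
\sigma_{n+1}^2\ge(1-2\alpha_n)\sigma_n^2+\alpha_n^2.
$$
Choose $N\ge1$ with $\alpha_N\le1/2$, and put $c\doteq\min\{1/2,\sigma_N^2/\alpha_N\}$. Induction gives $\sigma_n^2\ge c\alpha_n$ for $n\ge N$.

As a weighted sum of independent signs, $\theta_n$ satisfies $\mathbb E\theta_n^4\le3\sigma_n^4$. The Paley–Zygmund inequality then gives $\Pr(\theta_n^2\ge c\alpha_n/2)\ge1/12$ for $n\ge N$. So $(n+1)^\eta\theta_n^2$ does not tend to zero, even in probability.

In the remaining case, $\eta=1$ and $r\doteq(1-\kappa)\alpha<1/2$, so $\zeta_*=2r$. Take $F(\theta,y)=-(1-\kappa)\theta$, $H=0$, and $\theta_0=1$. Then
$$
\theta_n=\prod_{k=1}^n\Big(1-\frac rk\Big)\sim\frac{n^{-r}}{\Gamma(1-r)},
$$
so $(n+1)^{\zeta_*}\theta_n^2$ has a positive limit. $\square$
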